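# The Limits of Hiding for Membership Privacy: Exact Means of Independent Markers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A study can resist membership inference without adding noise, by withholding some of its statistics. Backes et al. (CCS 2016) tested this defense on microRNA means, chose the hidden means at random, and found it inadequate. We determine how far it can be improved when the choice may depend on the data.

We consider $n$ participants and $m$ independent Gaussian markers with public parameters. The adversary knows the hiding rule and the victim's profile, but no other profile. Let $n\to\infty$, $m/n\to\infty$ and $\ln m=o(n)$. We prove that the largest fraction of exact means that can be released at membership advantage $\delta$ tends to

$$\Pr\Big[\,|Z|\le \sqrt{\tfrac{\delta}{1-\delta}}\;\tfrac{\varphi(V)}{\Phi(V)}\Big],\qquad Z,V\text{ independent standard normal}.$$

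This is about $0.72\sqrt\delta$ for small $\delta$, whereas random hiding can release only a vanishing fraction. Our mechanism places the risk on a $\delta$ fraction of the participants, who may be volunteers, and leaves everyone else an exponentially small advantage. A single linear attack shows that no hiding rule does better. We also treat uncertain population means and independent binary markers.

**Keywords:** Membership privacy; Suppression; Summary statistics

## 1. INTRODUCTION

Homer et al. [10] showed that the averages published by a biomedical study can reveal who took part in it. For independent markers with known population statistics, the attack succeeds once the number $m$ of exact means is large compared with the pool size $n$ [16].

Backes, Berrang, Humbert and Manoharan [2] carried this attack over to microRNA (miRNA) expressions and compared two defenses. Differentially private noise stopped the attack but could ruin the statistics. Their *hiding mechanism* published a random subset of the means, so that every published number was true. In their experiments it helped little until almost nothing was published.

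This leaves open whether the fault lies with hiding or with hiding at random. A data-dependent rule has much more freedom, although its choices can themselves leak information.

**Contributions.** Our results assume independent markers, and an adversary who shares the curator's knowledge of the population and holds only the victim's profile. The markers are Gaussian unless stated otherwise.

First, we give a finite-sample lower bound for all hiding rules (Theorem 1). It provides one linear attack that, with high probability, identifies more than $d$ participants from *every* set of means above an explicit size.

Second, we match this bound asymptotically. We designate $d$ participants and release a mean only when their contribution can account for its deviation from the reference. With a known reference, a one-line rule of this kind protects everyone else as long as $m\ll(n-d)^2$ and the released fraction stays below a constant less than one (Theorem 2). A rejection-sampling step extends the protection to exponentially many markers (Theorem 3).

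Together, these results determine the best possible ROC curve when $n\ll m\le e^{o(n)}$ (Corollary 1). For example, if 10% of the participants accept exposure, about 23% of all means can be published exactly. No rule that looks only at the means can safely publish any constant fraction (Proposition 1). If the population means have a fixed Gaussian uncertainty and $n^2\ln n\ll m\le e^{o(n)}$, the number of people who must be exposed does not grow with $n$, and we compute it (Corollary 2).

Finally, for independent binary markers with a common frequency prior, we find the corresponding limit for every fixed $n$. Here the protected participants have advantage exactly zero (Theorem 4).

**Organization.** Section 2 sets up the model. Section 3 contains the lower bounds, and Section 4 the mechanisms. Section 5 discusses earlier work, and Section 6 concludes.

## 2. PRELIMINARIES

This section fixes the data model and the adversary, and collects the Gaussian facts we need. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

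### 2.1 MicroRNA Expressions

Each miRNA is centered at its public reference value and scaled to unit variance. The true means $\mu_1,\dots,\mu_m$ are independent $N(0,1/r)$, where $r\in(0,\infty]$ is public. Given $\mu$, the profiles $x^0,x^1,\dots,x^n$ are independent $N(\mu,I_m)$. The *pool* is $x^1,\dots,x^n$, its mean is $\hat\mu$, and $x^0$ is an *outsider*.

The case $r=\infty$ is the known reference population analyzed in [2]. A finite $r$ describes, for instance, a patient population whose means are known only as well as $r$ samples would reveal them. Put

$$a=\frac{n}{n+r},\qquad v=1+\frac1{n+r}.$$

Given the pool, $x^0\sim N(a\hat\mu,\,vI_m)$. For $r=\infty$ we have $a=0$ and $v=1$.

### 2.2 Threat Model

**Definition 1.** A *hiding mechanism* is a randomized map from the pool to a set $S\subseteq\{1,\dots,m\}$. It releases $S$ and the exact values $(\hat\mu_j)_{j\in S}$.

The adversary knows the model and the mechanism and is computationally unbounded. Its *view* consists of the release and the victim's entire profile. An attack uses the view to decide whether to *flag* the victim. Its false-positive rate is the probability of flagging $x^0$. Its power is the probability of flagging a uniformly random member.

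The *advantage against member $i$*, written $\mathrm{Adv}_i$, is the total variation distance between the views for the victims $x^i$ and $x^0$. It includes whatever the choice of $S$ reveals.

### 2.3 Gaussian Facts

Let $Z,V$ be independent standard normal variables, and define

$$\lambda(w)=\frac{\varphi(w)}{\Phi(w)},\qquad e(w)=w+\lambda(w),\qquad \Psi(b)=\Pr[\,|Z|\le b\lambda(V)\,].$$

The function $\Psi$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$. As $b\to0$, we have $\Psi(b)/b\to\sqrt{2/\pi}\,E\lambda(V)\approx0.72$.

The next lemma is classical. Part (iii) follows from an inequality of Sampford [15].

**Lemma 1.**

*(i) Given $V\le w$, the variable $V$ has mean $-\lambda(w)$ and variance $1-\lambda(w)e(w)\in(0,1)$. The map $\lambda$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$.*

*(ii) $E(w-V)_+=e(w)\Phi(w)$.*

*(iii) $0<1/e(w)\le1+\lambda(w)$.*

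*Proof.* Integration by parts gives the two moments and (ii). In particular $e>0$, so $\lambda'=-\lambda e<0$. The limits of $\lambda$ at $\mp\infty$ are $\infty$ and $0$.

Moreover, $e'=1-\lambda e>0$. Let $Y$ be $w-V$ conditioned on $V\le w$. For $y\ge0$,
$$E[Y-y\mid Y>y]=e(w-y)\le e(w).$$
Hence $EY^2=2\int_0^\infty E(Y-y)_+\,dy\le2e^2$. Since $EY^2=1-\lambda e+e^2$, we get $1/e\le e+\lambda$. This gives (iii) when $e\le1$, and (iii) is immediate when $e>1$. ∎

We also use Gaussian concentration [5]: a $\Gamma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y\Gamma$ with probability at most $e^{-y^2/2}$. The same holds with the median in place of the mean.

Now fix $1\le d\le n-1$, and set

$$p=n-d,\qquad c=\sqrt{\frac1p-\frac1n},\qquad b=\sqrt{\frac dp\Big(1+\frac nr\Big)}.\tag{1}$$

For a set $P$ of $p$ members with mean profile $\bar x^P$, define

$$\epsilon_j=\operatorname{sign}\hat\mu_j,\qquad s_j=\frac{(1-a)|\hat\mu_j|}{c},\qquad V_j^P=\frac{\epsilon_j(\bar x_j^P-\hat\mu_j)}{c},\qquad w_j=\lambda^{-1}(s_j).$$

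Gaussian residuals are independent of the sample mean. So, for each fixed $P$, the $V^P_j$ are independent standard normal variables, independent of $\hat\mu$. Since $\operatorname{Var}\hat\mu_j=1/n+1/r$, the $s_j$ are independent copies of $|Z|/b$. We therefore have

$$\epsilon_j(\bar x^P_j-a\hat\mu_j)=c\,(s_j+V_j^P),\qquad E\,\Phi(w_j)=\Psi(b).\tag{2}$$

## 3. MEMBERSHIP INFERENCE ATTACK

We first present an attack that applies to every hiding mechanism. We then identify two situations in which hiding gives no protection at all.

### 3.1 An Attack on All Hiding Mechanisms

Give miRNA $j$ the weight $g_j=1/e(w_j)=1/(s_j+w_j)$, which can be computed from $\hat\mu_j$ alone. The attack flags a profile $x$ if

$$\sum_{j\in S}g_j\epsilon_j(x_j-a\hat\mu_j)\;>\;z_\alpha\Big(v\sum_{j\in S}g_j^2\Big)^{1/2}.\tag{3}$$

**Theorem 1.** *Let $r\in(0,\infty]$, $m\ge n>d\ge1$ and $0<\alpha\le1/2$. Attack (3) has false-positive rate at most $\alpha$ against every hiding mechanism. With probability at least $1-3e^{-n/2}$ over the pool, every set $S$ with*

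$$\frac{|S|}{m}>\Psi(b)+\Big(1+\frac2b\Big)(3+z_\alpha)\frac{n}{\sqrt{dm}}\tag{4}$$

*causes more than $d$ members to be flagged.*

*Proof.* Given the pool and $S$, the outsider's score in (3) is centered normal with variance $v\sum_{j\in S}g_j^2$. This proves the first claim.

Let $\Gamma^2=\sum_{j=1}^mg_j^2$. For each set $P$ of $p$ members, let

$$H_P=\sum_{j=1}^m g_j\,(w_j-V_j^P)_+ .$$

Neither quantity depends on $S$. Given $\hat\mu$, the sum $H_P$ is a $\Gamma$-Lipschitz function of $V^P$, and its mean is $\sum_j\Phi(w_j)$ by Lemma 1(ii). We use three bounds.

- By Gaussian concentration and a union bound, $H_P\le\sum_j\Phi(w_j)+2\Gamma\sqrt n$ for all $P$, except with probability $2^ne^{-2n}$.
- By (2) and Hoeffding's inequality, $\sum_j\Phi(w_j)\le m\Psi(b)+\sqrt{mn}$, except with probability $e^{-2n}$.
- By Lemma 1(iii), $g_j\le1+s_j$. So $\Gamma\le\sqrt m+\|s\|_2\le(1+2/b)\sqrt m$, except with probability $e^{-m/2}$.

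Assume all three hold. Let $S$ be any set for which at most $d$ members are flagged, and choose a set $P$ of $p$ unflagged members. Averaging their scores and using (2) gives

$$c\sum_{j\in S}g_j(s_j+V_j^P)\le z_\alpha\sqrt v\,\Gamma .$$

By the choice of the weights,

$$1=g_j(w_j-V_j^P)+g_j(s_j+V_j^P).$$

Summing this identity over $j\in S$, we obtain

$$|S|\le H_P+\frac{z_\alpha\sqrt v}{c}\,\Gamma\le m\Psi(b)+\sqrt{mn}+\Big(1+\frac2b\Big)\sqrt m\,\Big(2\sqrt n+\frac{z_\alpha\sqrt v}{c}\Big).$$

Finally, $vp\le(1+1/n)(n-1)\le n$. Hence both $\sqrt v/c=\sqrt{vpn/d}$ and $\sqrt n$ are at most $n/\sqrt d$, and $S$ does not satisfy (4). ∎

The theorem covers curators who decide whom to protect after seeing the data. It is informative when $\alpha$ is small compared with $d/n$, and lowering $\alpha$ costs only a factor of order $\sqrt{\ln(1/\alpha)}$ in the error term.

### 3.2 When Hiding Fails

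**Proposition 1.** *Let $r=\infty$, fix $\rho,\alpha\in(0,1)$, and let $n\to\infty$. Consider mechanisms that always release at least $\rho m$ means. In each of the following cases, some attack has false-positive rate at most $\alpha$ and power tending to 1:*

*(i) $m/n\to\infty$, and $S$ depends on the pool only through $\hat\mu$;*

*(ii) $(\ln m)/n\to\infty$, and the mechanism is arbitrary.*

*Proof.* (i) Given $\hat\mu$ and $S$, the statistic $\langle x_S,\hat\mu_S\rangle/\|\hat\mu_S\|$ is $N(0,1)$ for the outsider and $N(\|\hat\mu_S\|,1-1/n)$ for a member. Choose $y$ with $\Pr[|Z|\le y]=\rho/4$. With probability tending to 1, at most $\rho m/2$ indices have $\sqrt n|\hat\mu_j|\le y$. In that case $\|\hat\mu_S\|^2\ge\rho my^2/(2n)\to\infty$.

(ii) Define $y$ by $2\Phi(-y)=\ln(1/\alpha)/(\rho m)$, so that $y^2\sim2\ln m$. Flag $x$ if $|x_j-\hat\mu_j|\le y$ for all $j\in S$.

Given the pool and $S$, each coordinate of the outsider violates this condition independently, with probability at least $2\Phi(-y)$. The false-positive rate is thus at most $\alpha$.

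A member's residuals are $N(0,1-1/n)$, and $\Phi(-y)/\varphi(y)$ is decreasing. By a union bound over all $m$ coordinates, a member is missed with probability at most

$$2m\,\Phi\Big(\frac{-y}{\sqrt{1-1/n}}\Big)\le\frac{\ln(1/\alpha)}{\rho}\,e^{-y^2/(2(n-1))}\to0.\qquad∎$$

Case (i) includes random hiding and publishing the most significant means.

For a full release, the statistic in (i) has power $\beta$ given by $z_\alpha+z_{1-\beta}\approx\sqrt{m/n}$, the relation of Sankararaman et al. [16]. The smaller value $\sqrt{2m/n^2}$ in [2, Theorem 2] therefore does not limit an adversary who knows the reference means. Its derivation replaces the average of the other $n-1$ members by the population mean. We show next that hiding does achieve this quadratic scale for a chosen part of the pool.

## 4. MEMBERSHIP PROTECTION

Fix a set $P$ of $p=n-d$ *protected* members, which may be public. We call the other $d$ members *volunteers*. We first match the mean of a protected profile to the outsider's, and then its whole distribution. We then derive the optimal trade-off and turn to binary markers.

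### 4.1 Matching the Mean

The first mechanism is deterministic:

$$\text{release }\hat\mu_j\iff s_j\le\lambda(V_j^P).\tag{5}$$

The condition says that $V_j^P\le w_j$. By Lemma 1(i), given $\hat\mu_j$ and its release, $s_j+V_j^P$ has mean zero. By (2), a protected member then has conditional mean $a\hat\mu_j$, exactly as the outsider does.

**Theorem 2.** *Let $r=\infty$ and $p\ge3$. Rule (5) releases each mean independently with probability $\Psi=\Psi(b)$, and every $i\in P$ has*

$$\mathrm{Adv}_i\le\frac1p\sqrt{\frac{m\,\Psi}{1-\Psi}}.$$

*Proof.* The release probability is given by (2). Consider one miRNA, and condition on $\hat\mu$ and on its release. Then $x^i=t+\sqrt{1-\kappa}\,Z$, where $\kappa=1/p$ and $t=\epsilon c(s+V^P)$ is centered and independent of $Z$.

Every exponential tilt of a one-sided truncated unit normal is a shifted truncated unit normal, so it has variance below 1 by Lemma 1(i). Hence $Ee^{yt}\le e^{c^2y^2/2}$ for all $y$. For an independent copy $t'$ and $0\le y<1/c^2$, it follows that

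$$Ee^{ytt'}\le Ee^{c^2y^2t^2/2}=Ee^{cytZ}\le Ee^{c^4y^2Z^2/2}=(1-c^4y^2)^{-1/2}.$$

Let $\chi^2$ be the chi-square divergence of the conditional law of $x^i$ from $N(0,1)$. A Gaussian integral, followed by the last bound and $c^2\le\kappa\le1/3$, gives

$$1+\chi^2=\frac{1}{\sqrt{1-\kappa^2}}\,E\exp\frac{2tt'-\kappa(t^2+t'^2)}{2(1-\kappa^2)}\le\Big(1-\kappa^2-\frac{\kappa^2}{1-\kappa^2}\Big)^{-1/2}\le1+2\kappa^2 .$$

So the outcomes in which the mean is released contribute at most $2\kappa^2\Psi$ to the chi-square divergence between the two views of this miRNA.

Let $\bar q$ be the density of $x^i$ given only that the mean is released. By convexity, its divergence from $\varphi$ is also at most $2\kappa^2$. On the event that the mean is hidden, the member has sub-density $\varphi-\Psi\bar q$, and the outsider has $(1-\Psi)\varphi$. This event contributes at most $2\kappa^2\Psi^2/(1-\Psi)$.

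The total, $2\kappa^2\Psi/(1-\Psi)$, bounds the Kullback–Leibler divergence for one miRNA. Summing over the miRNAs and applying Pinsker's inequality proves the claim. ∎

### 4.2 Matching the Distribution

Rule (5) leaves a discrepancy of order $1/p$ in the variance, and smaller ones in higher moments. We remove all of them by hiding slightly more.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $K,\gamma>0$ with the following property. For all $m$, all $n>d\ge1$, all $r\in(0,\infty]$ and every set $P$ of $p=n-d$ members, some hiding mechanism releases each mean independently with probability at least $\Psi(b)-\eta$, and every $i\in P$ has*

$$\mathrm{Adv}_i\le K\,m\,e^{-\gamma p}.$$

The mechanism treats each miRNA separately, so we drop the index $j$. For $i\in P$, write

$$\frac{x^i-a\hat\mu}{\sqrt v}=t+\xi_i,\qquad t=\frac{\bar x^P-a\hat\mu}{\sqrt v},\qquad \xi_i=\frac{x^i-\bar x^P}{\sqrt v}.$$

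For the outsider, the left-hand side is standard normal. We would like to reweight $\xi$ so that, given $t$, each $t+\xi_i$ has density $\varphi(z)(1+tz)$. This density is linear in $t$, so it averages to exactly $\varphi$ whenever $t$ is centered. It is only a signed density, but we will see that the required weight is close to 1 outside an exponentially unlikely event.

Assume $p\ge3$. The vector $\xi$ lies in the hyperplane $\mathcal H=\{\sum_i\xi_i=0\}$ and is independent of $(\hat\mu,\bar x^P)$. Its law $Q_0$ is the isotropic Gaussian on $\mathcal H$ with variance $1/v$ in each direction.

Let $Q$ be the isotropic Gaussian on $\mathcal H$ with variance $\tau=p/(p-1)$ in each direction. Under $Q$, the $\xi_i$ are standard normal with pairwise correlation $\theta=-1/(p-1)$. Define

$$f_u(y)=\big(1+u(y+u)\big)e^{-uy-u^2/2}-1,\qquad h_t=\sum_{l\ge0}\theta^{-l}f_{\theta^lt},$$

$$F_t(\xi)=\sum_{i\in P}h_t(\xi_i),\qquad \Lambda_t=(1+F_t)\,\frac{dQ}{dQ_0}.$$

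**Lemma 2.** *Under the signed measure $(1+F_t)\,dQ$, each $t+\xi_i$ has density $\varphi(z)(1+tz)$. Moreover, $E_QF_t=0$ and $E_QF_t^2\le2p\,t^4e^{t^2}$.*

*Proof.* The generating function of the Hermite polynomials gives

$$f_u=\sum_{k\ge2}(1-k)\frac{(-u)^k}{k!}He_k .$$

So $f_u$ is centered, and $\|f_u\|_{L^2(\varphi)}\le u^2e^{u^2/2}$. Since $|\theta|\le1/2$, the series for $h_t$ converges in $L^2(\varphi)$, with norm at most $2t^2e^{t^2/2}$. It also converges locally uniformly, because $f_u=O(u^2)$ on compact sets.

For $i'\ne i$ we have $E_Q[He_k(\xi_{i'})\mid\xi_i]=\theta^kHe_k(\xi_i)$, and hence $E_Q[f_u(\xi_{i'})\mid\xi_i]=f_{\theta u}(\xi_i)$. As $p-1=-1/\theta$, the following sum telescopes:

$$E_Q[F_t\mid\xi_i]=\sum_{l\ge0}\theta^{-l}f_{\theta^lt}(\xi_i)-\sum_{l\ge0}\theta^{-l-1}f_{\theta^{l+1}t}(\xi_i)=f_t(\xi_i).$$

The first claim now follows from $\varphi(y)(1+f_t(y))=\varphi(y+t)(1+t(y+t))$. Also $E_QF_t=Ef_t(Z)=0$ and $E_QF_t^2=p\,E[h_t(Z)f_t(Z)]\le2p\,t^4e^{t^2}$. ∎

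**Lemma 3.** *For $T>0$ and $\eta_1\in(0,1)$ there are $K,\gamma,p_0>0$ such that, whenever $p\ge p_0$, $1\le v\le1+1/p$ and $|t|\le2T/\sqrt p$,*

$$E_Q\big[\,|1+F_t|\;\mathbf 1\{\Lambda_t\notin[0,1+\eta_1]\}\big]\le Ke^{-\gamma p}.$$

*Proof.* All constants below depend only on $T$ and $\eta_1$. Choose $\eta_2\in(0,1)$ with $(1+\eta_2)e^{2\eta_2}\le1+\eta_1$.

We first bound $dQ/dQ_0$. Put $\zeta=v\tau-1$, so that $0<\zeta\le2/(p-1)$. Under $Q$, the variable $N=\|\xi\|^2/\tau$ is chi-square with $p-1$ degrees of freedom, and

$$\ln\frac{dQ}{dQ_0}=\frac{\zeta N}2-\frac{p-1}2\ln(1+\zeta)\le\frac{\zeta\,(N-p+1)}2+\frac1{p-1}.$$

The event $N\le(1+\eta_2)(p-1)$ fails with exponentially small probability. On it, $dQ/dQ_0\le e^{2\eta_2}$ for large $p$.

We next bound $F_t$. We have $f_u'(y)=-u^2(y+u)e^{-uy-u^2/2}$, so

$$|h_t'(y)|\le2t^2(|y|+|t|)\,e^{|ty|}.$$

On the ball $D=\{\xi\in\mathcal H:\|\xi\|\le2\sqrt p\}$, this gives

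$$\|\nabla F_t\|\le2t^2e^{4T}(2+|t|)\sqrt p=O(p^{-1/2}).$$

Let $\tilde F$ be $F_t$ composed with the nearest-point projection onto $D$. It is $O(p^{-1/2})$-Lipschitz on $\mathcal H$. It differs from $F_t$ only when $N>4(p-1)$, which has exponentially small probability.

By Lemma 2, $E_QF_t^2=O(1/p)$. Chebyshev's inequality therefore places the median of $\tilde F$ in $[-\eta_2/2,\eta_2/2]$ for large $p$. By Gaussian concentration, $Q(|F_t|>\eta_2)$ is exponentially small.

Thus $\Lambda_t\in[0,1+\eta_1]$ except with exponentially small $Q$-probability. Since $E_Q(1+F_t)^2=O(1)$, the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3.* The mechanism has two stages.

**First stage.** We truncate rule (5) so that $t$ is bounded. For $|w|<T$, let $\lambda_T(w)=-E[V\mid -T\le V\le w]$. This function decreases strictly and continuously from $T$ to $0$. It satisfies $\lambda_T\le\lambda$, and it tends to $\lambda$ pointwise as $T\to\infty$. Let

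$$I=\{\,|V^P|<T\text{ and }s\le\lambda_T(V^P)\,\}.$$

The map $y\mapsto\Pr[|Z|\le y]$ is concave on $[0,\infty)$, vanishes at 0 and is at most 1. Hence

$$\Pr[I]\ge\Psi(b)-E\Big[1-\mathbf 1\{|V|<T\}\frac{\lambda_T(V)}{\lambda(V)}\Big].$$

By dominated convergence, we can fix $T$, depending only on $\eta$, so that $\Pr[I]\ge\Psi(b)-\eta/3$.

Given $\hat\mu$, the event $I$ is empty if $s\ge T$. Otherwise it restricts $V^P$ to an interval on which its mean is $-s$. By (2),

$$E[\,t\,\mathbf 1_I\mid\hat\mu\,]=0,\qquad\text{and}\qquad |t|\le2T/\sqrt p\ \text{ on }I.\tag{6}$$

**Second stage.** Let $\eta_1=\eta/3$ and $G=\{0\le\Lambda_t\le1+\eta_1\}$. The mechanism releases $\hat\mu$ with probability

$$\mathbf 1_I\,\mathbf 1_G\,\frac{\Lambda_t(\xi)}{1+\eta_1}.$$

Let $\Delta=Ke^{-\gamma p}$ be the bound of Lemma 3, and enlarge $p_0$ so that $\Delta\le\eta/3$ for $p\ge p_0$. If $p<p_0$, we instead release everything, and the theorem holds once $K$ is large enough. For $p\ge p_0$, Lemmas 2 and 3 show that the release probability is at least

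$$\frac{\Pr[I]}{1+\eta_1}-\Delta\ge\Psi(b)-\eta.$$

**Privacy.** Write $z^i=(x^i-a\hat\mu)/\sqrt v$. For a Borel set $A\subseteq\mathbb R^2$, define

$$M(A)=\frac1{1+\eta_1}E\Big[\mathbf 1_I\int\mathbf 1_A(\hat\mu,z)\,\varphi(z)\,dz\Big].$$

For $i\in P$,

$$\Pr[\text{released},\,(\hat\mu,z^i)\in A]=\frac1{1+\eta_1}E\Big[\mathbf 1_I\,E_Q\big[(1+F_t)\,\mathbf 1_G\,\mathbf 1_A(\hat\mu,t+\xi_i)\big]\Big].$$

Removing $\mathbf 1_G$ changes this by at most $\Delta$. By Lemma 2, the inner expectation then becomes $\int\mathbf 1_A(\hat\mu,z)\varphi(z)(1+tz)\,dz$. The term in $t$ vanishes by (6). So the probability is within $\Delta$ of $M(A)$.

The outsider's $z^0$ is standard normal and independent of the pool. Since $E_Q(1+F_t)=1$, the outsider's probability is also within $\Delta$ of $M(A)$. The two views therefore differ by at most $2\Delta$ on every event in which the mean is released.

For the remaining events, we use

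$$\Pr[\text{hidden},\,x\in A']=\Pr[x\in A']-\Pr[\text{released},\,x\in A'].$$

The first term is the same for $x^i$ and $x^0$, so the difference is again at most $2\Delta$. Each miRNA thus contributes at most $4\Delta$ in total variation. The miRNAs are independent, so $\mathrm{Adv}_i\le4m\Delta$. ∎

### 4.3 The Optimal Trade-off

Fix $\rho\in(0,1)$, and let $B=\Psi^{-1}(\rho)$. Call a hiding mechanism *$\rho$-releasing* if it always releases at least $\rho m$ means. Let $\beta^*(\alpha)$ be the infimum, over such mechanisms, of the highest power attainable at false-positive rate at most $\alpha$.

**Corollary 1.** *Let $r=\infty$, $n\to\infty$, $m/n\to\infty$ and $\ln m=o(n)$. For every fixed $\alpha\in(0,1)$,*

$$\beta^*(\alpha)\to\delta+(1-\delta)\alpha,\qquad\text{where }\ \delta=\frac{B^2}{1+B^2}.$$

*Proof.* For the lower bound, take $0<\delta'<\delta$, $d=\lfloor\delta'n\rfloor$ and $0<\alpha_0<\min(\alpha,1/2)$. Then $\Psi(b)$ has a limit below $\rho$, and the error term in (4) tends to 0. By Theorem 1, attack (3) at level $\alpha_0$ has power at least $\delta'-o(1)$, uniformly over mechanisms. Flag each remaining victim with probability $(\alpha-\alpha_0)/(1-\alpha_0)$. Then let $\alpha_0\to0$ and $\delta'\to\delta$.

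For the upper bound, take $\delta<\delta'<1$ and $d=\lfloor\delta'n\rfloor$. Apply Theorem 3 with $\eta$ so small that $\Psi(b)-\eta>\rho+\eta$ for large $n$. By Hoeffding's inequality, fewer than $\rho m$ means are selected with probability $e^{-\Omega(m)}$. Release everything in that event.

The resulting mechanism is $\rho$-releasing, and $\mathrm{Adv}_i=e^{-\Omega(n)}$ for $i\in P$. Every attack therefore has power at most $\delta'+(1-\delta')\alpha+o(1)$. Let $\delta'\to\delta$. ∎

The upper bound is uniform in $\alpha$. So $\delta$ is also the limit of the smallest achievable membership advantage, that is, of power minus false-positive rate under the best attack. Table 1 gives numerical values.

| Exposed fraction $\delta$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| Released fraction $\rho$ | 0.07 | 0.16 | 0.23 | 0.37 | 0.56 |

*Table 1: The limit $\rho=\Psi(\sqrt{\delta/(1-\delta)})$ for a known reference, rounded.*

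Neither restriction on $m$ can be dropped. For $m=o(n)$, even a full release has vanishing advantage [16]. For $\ln m\gg n$, Proposition 1(ii) defeats every mechanism.

Far fewer volunteers are needed when the population means are uncertain.

**Corollary 2.** *Fix $r<\infty$. Suppose that $rB^2$ is greater than 1 and is not an integer, and let $d^*=\lceil rB^2\rceil$. Let $n\to\infty$, $m/(n^2\ln n)\to\infty$ and $\ln m=o(n)$.*

*(i) Against every $\rho$-releasing mechanism, an attack with false-positive rate at most $n^{-2}$ flags at least $d^*$ members with probability tending to 1.*

*(ii) For any $d^*$ volunteers, some $\rho$-releasing mechanism has $\mathrm{Adv}_i=e^{-\Omega(n)}$ for all other members.*

*Proof.* For fixed $d$, equation (1) gives $b\to\sqrt{d/r}$. For (i), apply Theorem 1 with $d=d^*-1$ and $\alpha=n^{-2}$, so that $z_\alpha=O(\sqrt{\ln n})$. For (ii), apply Theorem 3 with $d=d^*$, and complete the mechanism as in Corollary 1. ∎

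For example, $\Psi(10)\approx0.96$. In this regime, about $100r$ volunteers allow an arbitrarily large pool to publish about 96% of its means exactly.

### 4.4 Binary Markers

A binary variable is determined by its mean, so no second stage is needed for allele frequencies. Let the marker frequencies be drawn independently from any public distribution on $[0,1]$. Given the frequencies, let all entries of all profiles be independent Bernoulli variables.

For one marker, let $y$ be its count in the pool, $A$ its mean over $P$, and $\pi(y)=\Pr[x^0=1\mid y]$. Define the finite linear program

$$C=\max\big\{E\,q(y,A)\;:\;0\le q\le1,\ \ E[\,q(y,A)(A-\pi(y))\mid y\,]=0\big\}.$$

**Theorem 4.** *Fix $n>d\ge1$ in this model.*

*(i) For every $m$, some hiding mechanism releases each mean independently with probability $C$ and has $\mathrm{Adv}_i=0$ for all $i\in P$.*

*(ii) For fixed $\rho>C$ and $\alpha\in(0,1)$, one attack with false-positive rate at most $\alpha$ flags more than $d$ members under every $\rho$-releasing mechanism, with probability tending to 1 as $m\to\infty$.*

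*Proof.* (i) Release each mean with an optimal probability $q(y,A)$. Given $(y,A)$, a protected member's entry is 1 with probability $A$, and the outsider's is 1 with probability $\pi(y)$. The constraint makes the two views agree when the mean is released. They agree when it is hidden by subtraction, as in Theorem 3.

(ii) By linear programming duality, there is a function $g$ with
$$C=E\big(1-g(y)(A-\pi(y))\big)_+.$$
Flag $x$ if
$$\sum_{j\in S}g(y_j)(x_j-\pi(y_j))>\|g\|_\infty\sqrt{m\ln(1/\alpha)/2}.$$
Given the pool, the outsider's entries are independent with means $\pi(y_j)$. Hoeffding's inequality bounds the false-positive rate by $\alpha$.

If a set $P'$ of $n-d$ members is unflagged, averaging their scores gives

$$|S|\le\sum_{j=1}^m\big(1-g(y_j)(\bar x_j^{P'}-\pi(y_j))\big)_++O(\sqrt m).$$

By exchangeability and the law of large numbers, the right-hand side divided by $m$ tends to $C$ in probability, simultaneously for the finitely many sets $P'$. ∎

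## 5. RELATED WORK

We compare our results with earlier work on suppression, on tracing, and on exact privacy.

Sankararaman et al. [16] derive the $\sqrt{m/n}$ relation and select markers greedily, subject to a limit on the power of the likelihood-ratio test. Backes et al. [2] evaluate random hiding for miRNAs. The closest work is that of Venkatesaramani et al. [18], who already trade masked variants against the number of protected participants. They count a participant as protected when a given likelihood-ratio score stays on the safe side of a threshold, and they assume that the choice of masked variants reveals nothing. Our guarantees hold against every test and cover that choice, and our lower bound applies to every rule. We know of no earlier matching bounds for data-dependent hiding. The observation that refusals to answer can leak comes from query auditing [12].

Dwork et al. [7] trace participants from approximate marginals and bound the order of the number traced. Their attack is related to fingerprinting codes [6, 17]. Codes that tolerate erasures [4] guarantee that at least one user is identified. Bafna and Ullman [3] trace participants from the set of top-ranked markers. Attack (3) is a linear score in this tradition. What is new is its weight function, which is dual to the optimal hiding rule and so gives the exact constant. Recent analyses of released means address individual targets [1], limited reference data [9] and dependent attributes [13].

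Rassouli, Rosas and Gündüz [14] construct releases that are independent of each single sample and still informative about the dataset. For $r=\infty$, Theorem 3 approximates this property on $P$. Their release may be an arbitrary random variable, whereas ours must consist of true means. Our second stage borrows two further ideas. One is the use of rejection sampling to make a selection undetectable, as in steganography [11]. The other is the construction of variables with given marginals and a fixed sum, known as complete mixability [19].

## 6. CONCLUSION AND FUTURE WORK

For independent Gaussian markers with a known reference and $n\ll m\le e^{o(n)}$, we have determined the asymptotic limit of the hiding mechanism. Releasing a small fraction $\rho$ of the means must expose about $1.9\rho^2$ of the pool, and it need not expose anyone else. Random hiding exposes almost everyone.

The guarantee is weaker than differential privacy [8]. It depends on the population model. It does not cover an adversary who holds other profiles from the pool, including those of the volunteers, or who has better reference data than the curator. Our mechanisms also favor means close to the reference, so they are not a way to publish a study's strongest associations. Finally, the optimality statements are asymptotic, and we have run no experiments on real expression data.

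The optimal trade-off remains open when $m$ is proportional to $n$, when markers are correlated, and when the adversary knows several members.
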